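\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Net}{\mathrm{N}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\vol}{\mathrm{vol}}

\title{Computational Tradeoffs for the Neural Max Function:\\
Self-Stabilizing Winner-Take-All on Firing Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A winner-take-all (WTA) network should single out, among $n$ input neurons, the one that fires at the highest rate. Lynch, Musco and Parter showed that if every input fires either always or never, two auxiliary neurons suffice for a self-stabilizing spiking network that converges in $O(\log n)$ expected rounds. They left general firing rates open.

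We determine the tradeoff between size and time for this problem, in networks with arbitrary wiring and arbitrary real weights. Suppose a network has $\alpha$ auxiliary neurons, where $\mathrm{polylog}\,n\le\alpha\le n/\mathrm{polylog}\,n$, and must hold its answer for $t_s$ rounds, where $n\le t_s\le 2^{n/\alpha}$. Then the optimal convergence time is
\[
\min\Big\{t_s^{1\pm o(1)},\ (n/\alpha)^{\Theta(\log n/\log\alpha)}\Big\}.
\]
For long holding times, polynomial convergence time is therefore possible with $n^{\delta}$ auxiliary neurons for every $\delta>0$, and impossible with $n^{o(1)}$. The lower bound holds even if the winner has rate $3/4$ and all other rates are at most $1/4$. If the inputs may be slightly correlated, nearly $n$ auxiliary neurons are needed. The main step is a statistical theorem: for every short linear sketch, there are two product distributions with different winners whose sketches are quasi-polynomially close.
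\end{abstract}

\section{Introduction}

Lynch, Musco and Parter \cite{LMP17a} proposed measuring a neural circuit by the number of auxiliary neurons it uses and the time it takes to converge from an arbitrary state. They studied this tradeoff for binary winner-take-all in a restricted class of networks. Their concluding discussion asks about selecting the input with the highest firing rate, and about lower bounds when auxiliary neurons may be interconnected. We settle the tradeoff for firing rates, up to the constant in the exponent, with no restriction on the connections.

\subsection{Model and Problem Statement}

\paragraph{Model.} We use stochastic spiking networks \cite{LMP17a,LMP19}. There are $n$ inputs, $n$ outputs and $\alpha$ auxiliary neurons. In each round, a non-input neuron fires with a probability that is a sigmoid function of a weighted sum of the previous round's spikes. We also treat neurons that respond to the last $h$ rounds. Unless stated otherwise, $h=1$.

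\paragraph{The WTA Problem.} Input $x_j$ fires independently in each round with an unknown probability $r_j$, its \emph{rate}. Rates are bounded away from $1$, and one exceeds all the others by a constant. From any initial state, the network must within $t_c$ rounds reach a state in which only the corresponding output fires, and it must keep this output pattern for $t_s$ rounds. A useful network has $t_c$ much smaller than $t_s$. This is the form in which WTA acts as a max function, a powerful computational primitive \cite{Maa00}.

\paragraph{Related Work.} For binary inputs, two inhibitors give $O(\log n)$ expected time, and symmetric networks with $\alpha$ unconnected inhibitors need $\Omega(\log\log n/\log\alpha)$ time \cite{LMP17a}. Further lower bounds for one and two auxiliary neurons, also in restricted networks, appear in \cite{LMP19,Sen26}. The open questions of \cite{LMP19} include the effect of the history $h$ on convergence time.

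The closest work on rates is by Su, Chang and Lynch \cite{SCL19}. They prove an information-theoretic lower bound of $\Omega(\log n)$ rounds, and match it using outputs that each remember $\Theta(\log n)$ rounds. They note that chains of hidden neurons can supply this memory, which takes $\Theta(n\log n)$ auxiliary neurons. To our knowledge, no super-polynomial time lower bound was known for WTA at any number of interconnected auxiliary neurons in the range considered here. Appendix \ref{app:related} discusses other work and the sources of our tools.

\subsection{Our Contribution}

\paragraph{Computational Tradeoffs.} Throughout, $C$ is a sufficiently large constant and $n$ is sufficiently large.

\begin{theorem}[Upper bound]\label{thm:upper}
For $\log^C n\le\alpha\le n/\log n$ and $n\le t_s\le 2^n$, there is a WTA network with at most $\alpha$ auxiliary neurons and
\[
t_c\le\min\Big\{t_s^{1+o(1)},\ (n/\alpha)^{O(\log n/\log\alpha)}\cdot\log t_s\Big\}.
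\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
For $1\le\alpha\le n/\log^C n$ and $t_s\ge n$, every WTA network with $\alpha$ auxiliary neurons has
\[
t_c\ge\min\Big\{t_s^{1-o(1)},\ (n/\alpha)^{\Omega(\log n/\log(\alpha\log n))}\Big\}.
\]
\end{theorem}

Together these give the formula in the abstract. In the setting $t_s=n^c$ of \cite{LMP17a}, a network with $n^{o(1)}$ auxiliary neurons needs essentially as long to correct a wrong answer as it is required to hold a right one.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
\textbf{Auxiliary Neurons}&\textbf{Lower Bound}&\textbf{Upper Bound}\\\hline
$\log^C n$&$n^{\Omega(\log n/\log\log n)}$&$n^{O(\log n/\log\log n)}$\\\hline
$n^\delta$, for $0<\delta\le1/2$&$n^{\Omega(1/\delta)}$&$n^{O(1/\delta)}$\\\hline
$n/k$, for $\log^Cn\le k\le\sqrt n$&$k^{\Omega(1)}$&$k^{O(1)}$\\\hline
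\end{tabular}
\caption{Convergence time against network size, for $t_s=n^{\log n}$.}
\end{table}

Fast networks of size $n^{1-\Omega(1)}$ exist only because the inputs are independent.

\begin{theorem}[Correlated inputs]\label{thm:corr}
Let $t_s\ge n$. Suppose a WTA network with $t_c\le t_s^{0.99}$ still works when the distribution of each round's input is changed by up to $0.01$ in total variation. Then $\alpha=\Omega\big(n/(\log n\log t_s)\big)$.
\end{theorem}

\paragraph{Upper Bound Techniques.} We arrange the inputs in a $d$-dimensional grid and assign one neuron to each axis-parallel slice. A choice of one slice per direction has exactly one input in common. The joint cumulants of the spike counts of those slices therefore depend on that input alone. We show that the cumulants of orders $d$ through $3d$ determine its rate stably, and that a small self-stabilizing controller can estimate them.

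\paragraph{Lower Bound Techniques.} After convergence the outputs are frozen, so the task of noticing a new winner falls to the auxiliary neurons. We show that, whatever their weights, they see little more than a linear sketch of each input vector with $s=\tilde O(\alpha)$ bits. We then construct two rate vectors with different winners and nearly the same sketch distribution. An entropy argument shows that most inputs shift this distribution only slightly. All those shifts are products of $O(s)$ basic ones, so an expansion to order $d$ has just $s^{O(d)}$ terms. When this number is much smaller than $n$, small changes to the losers' rates can cancel the effect of a new winner in every term.

\subsection{Biological Insights}

The binary problem suggests that a few shared interneurons can organize a large competition. For firing rates this is true only if the competitors can integrate their own evidence below threshold. Theorem \ref{thm:general} locates the integration time required. Take $n\le t_s\le n^{O(1)}$, a winner of rate $3/4$, and losers of rate at most $1/4$. With history $h=C\log t_s$, no auxiliary neurons are needed and $t_c=O(\log n)$. With $h\le(\ln t_s)/4000$, any network with $n^{o(1)}$ auxiliary neurons has $t_c\ge\sqrt{t_s}$.

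Revising a decision is also much harder than making one. With $t_s=n^{\log n}$ and polylogarithmically many auxiliary neurons, $\tilde O(n)$ rounds suffice from a prescribed initial state (Section \ref{sec:warm}). From an arbitrary state the optimum is $n^{\Theta(\log n/\log\log n)}$.

\paragraph{Road Map:} Section \ref{sec:model} defines the model. Section \ref{sec:warm} gives two simple networks. Section \ref{sec:ub} presents the main construction and Section \ref{sec:lb} the lower bounds. All proofs not given there are in Appendix \ref{app:proofs}.

\section{Neural Network Model}\label{sec:model}

A network $\Net$ has inputs $x_1,\dots,x_n$, outputs $y_1,\dots,y_n$ and $\alpha$ auxiliary neurons. We write $v^t\in\{0,1\}$ for the firing state of neuron $v$ in round $t$, and $X^t,Y^t$ for the input and output vectors. Logarithms are to base $2$ unless written $\ln$.

\paragraph{Dynamics.} A non-input neuron $u$ has a real bias $b(u)$ and real incoming weights $w_\tau(v,u)$ for delays $\tau=1,\dots,h$. Its potential is
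\[
pot(u,t)=\sum_{\tau=1}^h\sum_v w_\tau(v,u)\,v^{t-\tau}-b(u),
\]
and it fires with probability $1/(1+e^{-pot(u,t)})$. Equivalently, it fires when $pot(u,t)\ge\zeta_{u,t}$, where the \emph{noise} variables $\zeta_{u,t}$ are independent and logistic. A \emph{configuration} lists the states of all neurons in the last $h$ rounds.

This is the synchronous model of \cite{LMP19}. Our constructions obey Dale's principle: the outgoing weights of each neuron have one sign, and inputs and outputs are excitatory. The lower bounds do not assume it.

\paragraph{The WTA Problem.} The vectors $X^1,X^2,\dots$ are independent samples from a distribution $\mu$ on $\{0,1\}^n$. Let $e_i$ be the $i$th unit vector. Given positive integers $t_c,t_s$, we say that $\Net$ \emph{converges to $i$ on $\mu$} if the following holds from every initial configuration. With probability at least $2/3$, there is a $t\in[0,t_c]$ such that $Y^{t'}=e_i$ for all $t'\in[t,t+t_s]$.

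Let $\mu_r$ be the product distribution with rate vector $r$, and fix a constant $\varepsilon\in(0,1/4]$. A vector $r\in[0,1-\varepsilon]^n$ has \emph{winner} $i$ if $r_i\ge r_j+\varepsilon$ for all $j\ne i$. A \emph{WTA network} converges to $i$ on $\mu_r$ whenever $r$ has winner $i$.

Call $r$ \emph{easy} if one entry is $3/4$ and all others lie in $[1/8,1/4]$. Theorem \ref{thm:lower} uses only easy vectors. Our constructions succeed with probability at least $1-1/t_s$, and their constants may depend on $\varepsilon$.

\section{Warm Up: Two Simple Networks}\label{sec:warm}

Assume $t_s\ge n$. The two networks below sit at opposite ends of the tradeoff.

\paragraph{A large, fast network.} Let $y_j$ take the majority of the last $O(\log t_s)$ values of $x_j$, in the spirit of \cite{SCL19}. Hoeffding's inequality and a union bound show that this converges in $O(\log t_s)$ rounds on every distribution within total variation $0.01$ of an easy $\mu_r$. It needs no auxiliary neurons if $h\ge C\log t_s$. For $h=1$ it needs $O(n\log t_s)$ of them, arranged as delay lines. These are the distributions used in the proof of Theorem \ref{thm:corr}, so on them that theorem is tight up to a factor $O(\log n\log^2t_s)$.

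\paragraph{A small, slow network.} We first describe how a network can run a program. A \emph{controller} is a threshold circuit of depth $\Lambda$ that maps a binary state $\omega$ and an input vector $x$ to a new state. Its weights are integers and its thresholds are half-integers. Only first-layer gates read $x$, and they do so with nonnegative weights. There are $n$ first-layer gates designated as outputs, and these feed only the second layer, with nonnegative weights. The \emph{size} $G$ counts the state bits and the non-output gates.

\begin{lemma}[Running a controller]\label{lem:ring}
For every controller and every $T$, there is a network with $O(G\Lambda)$ auxiliary neurons, some of which encode a state $\omega^t$ in round $t$, with the following property. With probability at least $1-1/(2t_s)$ over the noise, for all $1\le t\le T$, the controller maps $(\omega^t,X^t)$ to the state $\omega^{t+\Lambda}$ and the outputs $Y^{t+1}$.
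\end{lemma}

The network thus runs $\Lambda$ interleaved \emph{threads} of the controller, from arbitrary states and on disjoint samples. We include in the state a clock that counts modulo a power of two $W$ and restarts the program whenever it wraps around.

Now let the state contain an address and a \emph{hold} bit. Let $y_j$ fire when the address is $j$ and at least one of $x_j$ and the hold bit is $1$. This is a threshold function. When the hold bit is $0$, the OR of the outputs reveals the addressed input. The program estimates each rate in turn from $O(\log t_s)$ samples, in $W_0=n\log^{O(1)}t_s$ steps overall. It then holds the best address until the next restart. For $W\le t_s^2$, both $G$ and $\Lambda$ are $\log^{O(1)}t_s$.

Once all threads have restarted, each spends $O(\Lambda W_0)$ of any $\Lambda W$ consecutive rounds scanning, in at most two intervals. Take $W$ to be a large constant times $\Lambda W_0+t_s$. Then some $t_s+1$ consecutive rounds are free of scanning. By Hoeffding's inequality, with probability $1-1/(2t_s)$ all threads hold the winner during these rounds. Hence $t_c=t_s\log^{O(1)}t_s$.

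If we may prescribe the initial configuration, we restart all threads at once, and the network converges in $n\log^{O(1)}t_s$ rounds. Its weakness is that it cannot look at an input without disturbing the outputs.

\section{WTA with $\alpha$ Auxiliary Neurons}

\subsection{Upper Bound Networks}\label{sec:ub}

The next network monitors all the rates while leaving the outputs undisturbed.

\begin{theorem}\label{thm:grid}
Let $q,d\ge2$ be integers with $m=q^d\le n^2$, and let $n\le t_s\le2^n$. There is a WTA network with $\lceil n/m\rceil\,q\log^{O(1)}n$ auxiliary neurons and $t_c\le m^{O(d)}\log^{O(1)}n\cdot\log t_s$.
\end{theorem}

\begin{proof}[Proof Sketch]
Divide the inputs into blocks indexed by $[q]^d$. In each block, let $L_{\ell,c}$ count the firing inputs whose $\ell$th coordinate is $c$. One neuron compares $L_{\ell,c}$ with a threshold supplied by the controller. By varying the thresholds, the controller estimates the joint moments of $L_{1,a_1},\dots,L_{d,a_d}$ for each $a\in[q]^d$. For every $k\ge d$, these moments yield $\kappa_k(r_a)$, the $k$th cumulant of a Bernoulli variable with mean $r_a$. A single cumulant does not determine $r_a$, but by Lemma \ref{lem:ident} a short range of them does.
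\end{proof}

\begin{lemma}[High cumulants determine a rate]\label{lem:ident}
For $d\ge2$ and $\rho,\rho'\in[0,1-\varepsilon]$,
\[
|\rho-\rho'|\le648^d\,\varepsilon^{-2}\max_{d\le k\le3d}|\kappa_k(\rho)-\kappa_k(\rho')|.
\]
\end{lemma}

Appendix \ref{app:ub} proves both statements and derives Theorem \ref{thm:upper}.

\subsection{Lower Bound: The Tradeoff between Size and Time}\label{sec:lb}

We prove the lower bound for every history length. For $1\le\alpha,h\le n\le t_s$, put
\begin{equation}\label{eq:s}
s=C\alpha h\big(\alpha(h-1)+\log t_s\big)\log n,
\qquad
t^*=t_s\cdot e^{-31\sqrt{h\ln t_s}}.
\end{equation}
Note that $t^*=t_s^{1-o(1)}$ whenever $h=o(\log t_s)$. Let $c_0=1/1536$.

\begin{theorem}\label{thm:general}
Let $\Net$ have $\alpha$ auxiliary neurons and history $h$, and suppose $s\le n$. If $\Net$ converges to the winner on $\mu_r$ for every easy $r$, then
\[
t_c\ge\min\Big\{t^*,\ \tfrac1{40}(n/s)^{c_0\log n/\log s}\Big\}.
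\]
\end{theorem}

\paragraph{Lower Bound Overview.} An \emph{$s$-bit sketch} is an integer matrix $A$ such that $Ax$ takes at most $2^s$ values on $\{0,1\}^n$. We write $A\mu$ for the law of $Ax$ when $x\sim\mu$. The first part of the proof shows that a fast network yields a sketch that separates distributions with different winners. The second shows that no short sketch does so.

\paragraph{(1) A converged network sees only a sketch.} A single weighted sum with real weights can encode the whole input vector. The following lemma shows that comparing it with a threshold reveals much less.

\begin{lemma}[Rounding]\label{lem:round}
Let $w\in\mathbb R^n$ and $1\le k\le n$. There are a number $\sigma\ge0$, a real vector $g$, and an integer matrix $A$ with at most $k$ rows and entries bounded by $2nh$ in absolute value, such that:
\begin{enumerate}
\item[(a)] $|w\cdot x-g\cdot Ax|\le\sigma/(4h)$ for all $x\in\{0,1\}^n$;
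\item[(b)] $\Pr_{x\sim\mu_r}[w\cdot x\in I]\le(7/8)^k$ for all $r\in[1/8,7/8]^n$ and all intervals $I$ of length less than $\sigma$.
\end{enumerate}
\end{lemma}

The outputs also read the inputs, and there are too many of them to include in the sketch. After convergence, however, they change state very rarely. We will therefore use pairs of distributions for which rare events stay rare. Call $(\mu,\mu')$ \emph{admissible} if $\mu$ has full support and:
\begin{enumerate}
\item[(A1)] each of $\mu,\mu'$ is pointwise at most $9\mu_r$ for some $r\in[1/8,7/8]^n$ (which may differ between the two);
\item[(A2)] $\big(\E_\mu(\mu'/\mu)^p\big)^{1/p}\le e^{25p}$ for all $p\ge2$.
\end{enumerate}

\begin{lemma}[From networks to sketches]\label{lem:reduce}
Let $\Net$ have $\alpha$ auxiliary neurons and history $h$, and suppose $s\le n$. There is an $s$-bit sketch $A$ with the following property. If $(\mu,\mu')$ is admissible, $\Net$ converges to different indices on $\mu$ and $\mu'$, and $t_c\cdot\tv(A\mu,A\mu')\le1/20$, then $t_c\ge t^*$.
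\end{lemma}

\paragraph{(2) A short sketch cannot locate the winner.} This part does not involve networks, and $s$ is any number with $\log n\le s\le n$.

\begin{theorem}\label{thm:sketch}
For every $s$-bit sketch $A$ there are easy vectors $r,r'$ with different winners such that $\|r-r'\|_2^2\le2$ and
\[
\tv(A\mu_r,A\mu_{r'})\le2\,(n/s)^{-c_0\log n/\log s}.
\]
\end{theorem}

Let $a_1,\dots,a_n$ be the columns of $A$. Let $T_a$ be the operator that translates a signed measure by $a$, and let $\Delta_a=T_a-1$. These operators commute with each other and with convolution. Adding an independent input of rate $\rho$ with column $a$ applies $1+\rho\Delta_a$ to the law of the sketch. We use two lemmas.

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $d\ge1$ and $\eta=4\sqrt{ds/n}$. There is a set $J\subseteq[n]$ with $|J|\ge n/2$ such that the law $P$ of $\sum_{j\notin J}x_ja_j$, with independent $x_j$ of rate $1/4$, satisfies
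\[
\|\Delta_{b_1}\cdots\Delta_{b_d}P\|_1\le\eta^d
\qquad\text{for all }b_1,\dots,b_d\in\{\pm a_j:j\in J\}.
\]
\end{lemma}

\begin{lemma}[Moment matching]\label{lem:match}
Let $d\ge1$ and $D\ge(32d)^d$ be integers. Let $(M_j)_{j\in J}$ be nonzero vectors in $\{0,1\}^D$, with $|J|\ge D^9$. There are a set $K\subseteq J$ with $|K|\le D^6$ and easy vectors $r,r'\in[0,1]^K$ with different winners, such that $\|r-r'\|_2^2\le2$ and
\[
\sum_{j\in K}r_j^kM_j=\sum_{j\in K}(r'_j)^kM_j\qquad\text{for }k=1,\dots,d.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:sketch}]
We begin with a first-order bound. Apply Lemma \ref{lem:smooth} with $d=1$ and choose distinct $i,i'\in J$. Let $r_i=r'_{i'}=3/4$, and let all other rates be $1/4$. Then $A\mu_r-A\mu_{r'}$ is the convolution of $\frac12(\Delta_{a_i}-\Delta_{a_{i'}})P$ with a probability measure. So
\begin{equation}\label{eq:first}
\tv(A\mu_r,A\mu_{r'})\le2\sqrt{s/n}.
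\end{equation}
If $32s>n^{1/32}$, then $\log n<192\log s$, and \eqref{eq:first} proves the theorem.

Otherwise, let $d\ge1$ be the largest integer with $(32s)^d\le n^{1/32}$, and put $D=\lfloor(32s)^d\rfloor$. Then $\log n/(384\log s)\le d\le s$. Take $J$, $P$ and $\eta$ from Lemma \ref{lem:smooth} for this $d$. Note that $\eta\le\sqrt{D/n}$.

\emph{Generators.} Choose a maximal subset of $J$ whose columns have pairwise distinct subset sums. It has at most $s$ elements. By maximality, every $a_j$ with $j\in J$ is a combination of these columns with coefficients in $\{-1,0,1\}$. Let $\Gamma$ consist of these columns and their negatives. Then $|\Gamma|\le2s$, and for $j\in J$ we can write $a_j=\sum_{g\in S_j}g$ with $S_j\subseteq\Gamma$ and $|S_j|\le s$.

Let $M_j$ list the indicators $\mathbf 1[U\subseteq S_j]$ over all $U\subseteq\Gamma$ with $|U|\le d$. There are at most $(2s+1)^d\le D$ entries, and we pad with zeros. The entry for $U=\emptyset$ is $1$. Take $K,r,r'$ from Lemma \ref{lem:match}, and give rate $1/4$ to all inputs outside $K$.

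\emph{The low-order terms agree.} In formal variables $(u_g)_{g\in\Gamma}$, define
\[
f_j=\prod_{g\in S_j}(1+u_g)-1,\qquad Q_r=\prod_{j\in K}(1+r_jf_j).
\]
Then
\[
\ln Q_r=\sum_{k\ge1}\frac{(-1)^{k+1}}k\sum_{j\in K}r_j^kf_j^k.
\]
The polynomial $f_j^k$ is obtained from $\big(\prod_{g\in\Gamma}(1+u_g)-1\big)^k$ by setting the variables outside $S_j$ to zero. So its coefficient on a monomial with variable set $U$ is $\mathbf 1[U\subseteq S_j]$ times a number that does not depend on $j$. That number is zero if $k$ exceeds the degree of the monomial. By Lemma \ref{lem:match}, $\ln Q_r$ and $\ln Q_{r'}$ agree in all degrees below $d$. Hence so do $Q_r$ and $Q_{r'}$.

\emph{The remainder is small.} Fix the values $(x_j)_{j\in K}$. Translation by $\sum_{j\in K}x_ja_j$ is a product $\prod_{l=1}^L(1+\Delta_{g_l})$ with $g_l\in\Gamma$ and $L\le|K|s\le D^7$. Expand this product, and group the terms of degree at least $d$ by their first $d$ factors:
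\[
\prod_{l=1}^L(1+\Delta_{g_l})
=\sum_{\substack{I\subseteq[L]\\|I|<d}}\ \prod_{l\in I}\Delta_{g_l}
+\sum_{\substack{I\subseteq[L]\\|I|=d}}\ \prod_{l\in I}\Delta_{g_l}\prod_{l>\max I}T_{g_l}.
\]
By Lemma \ref{lem:smooth}, the second sum maps $P$ to a signed measure of norm at most $(D^7\eta)^d$. The average of the first sum over $(x_j)_{j\in K}$ is the part of $Q_r$ of degree below $d$, evaluated at $u_g=\Delta_g$. This is the same operator for $r$ and $r'$. The inputs in $J\setminus K$ contribute a common convolution, which cannot increase the distance. Therefore
\[
\tv(A\mu_r,A\mu_{r'})\le(D^7\eta)^d\le\big(D^{15/2}n^{-1/2}\big)^d\le n^{-d/4}\le n^{-c_0\log n/\log s}.\qedhere
\]
\end{proof}

\paragraph{Combining the two parts.}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Take $A$ from Lemma \ref{lem:reduce} and $r,r'$ from Theorem \ref{thm:sketch}. It remains to check that $(\mu_r,\mu_{r'})$ is admissible, and (A1) is immediate. Under $\mu_r$, the likelihood ratio is $\prod_j(1+\xi_j)$ with independent $\xi_j$ of mean zero. Each $\xi_j$ ranges over an interval of length $|r_j-r_j'|/(r_j(1-r_j))\le10|r_j-r_j'|$. By Hoeffding's lemma,
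\[
\E\prod_j(1+\xi_j)^p\le\prod_j\E e^{p\xi_j}\le\exp\big(100p^2\|r-r'\|_2^2/8\big)\le e^{25p^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Decreasing $t_s$ preserves correctness, and at $t_s=\lceil n^{\log n}\rceil$ the second term of the claimed minimum is already the smaller one. So we may assume $t_s\le\lceil n^{\log n}\rceil$. For $h=1$ we then have $s=O(\alpha\log^3n)$. Thus $n/s\ge\sqrt{n/\alpha}$ and $\log s=O(\log(\alpha\log n))$. Apply Theorem \ref{thm:general}.
\end{proof}

\paragraph{Correlated Inputs.} A slight correlation lets us make the two sketch distributions identical.

\begin{proof}[Proof of Theorem \ref{thm:corr}]
Suppose that $s\le n/40000$, and take $A$ from Lemma \ref{lem:reduce}. Let $r,r'$ be the pair in \eqref{eq:first}, and define
\[
\mu'(x)=\mu_{r'}(x)\cdot\frac{(A\mu_r)(Ax)}{(A\mu_{r'})(Ax)}.
\]
Then $A\mu'=A\mu_r$, and $\tv(\mu',\mu_{r'})=\tv(A\mu_r,A\mu_{r'})\le0.01$. So the network converges to different indices on $\mu_r$ and $\mu'$. The ratio $\mu_{r'}/\mu_r$ lies in $[1/9,9]$, which gives $\mu'\le9\mu_{r'}\le81\mu_r$. Thus $(\mu_r,\mu')$ is admissible. Lemma \ref{lem:reduce} now gives $t_c\ge t^*>t_s^{0.99}$, a contradiction. Hence $s>n/40000$, and the claim follows from \eqref{eq:s} with $h=1$.
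\end{proof}

\section{Discussion}

We have not determined the constant in the exponent. In particular, it would be interesting to know the exact power of $n$ needed with $\sqrt n$ auxiliary neurons. Below $\log^Cn$ neurons the lower bound still holds, but our controller no longer fits and the true time may be larger.

The network of Theorem \ref{thm:grid} shows that the lower bound has the right form, but it is not a plausible biological circuit. It depends on very weak high-order statistics, and Theorem \ref{thm:corr} shows that every small, fast network is similarly sensitive to correlations. A natural next step is to study leaky integrate-and-fire neurons, whose memory fades gradually and is not covered by a finite history $h$.

\appendix

\section{Additional Related Work}\label{app:related}

\paragraph{Lower Bounds for General Networks:} Size lower bounds for other tasks have been obtained from VC dimension \cite{LMP17b} and from streaming space complexity \cite{HMP20}. Shamir \cite{Sha14} proved memory--sample tradeoffs for finding one biased coordinate among $n$. Arguments based on memory alone cannot give Theorem \ref{thm:lower}, since a streaming algorithm finds the winner with $O(\log n)$ bits and $O(n\log n)$ samples. The principle that a stabilized system must be able to check its answer without changing it is familiar from silent stabilization \cite{DGS99}.

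\paragraph{Recovering Sources from Sums:} Moments and cumulants are used to recover more sources than there are measurements in network tomography \cite{Var96} and in underdetermined independent component analysis \cite{GVX14}. Our upper bound uses this idea. Anderson et al.\ \cite{ABG14} construct hard low-dimensional instances when the mixing matrix is unknown. In Theorem \ref{thm:sketch} the matrix is known and chosen by the observer. That matching power sums of rates makes Bernoulli sums close in total variation is known for the single sum $\sum_jx_j$ \cite{Roo00,DP15}.

\paragraph{Tools:} Maximal sets with distinct subset sums are a standard device in additive combinatorics, and Lemma \ref{lem:round} follows their use in inverse Littlewood--Offord theory \cite{TV09}. Lemma \ref{lem:smooth} uses the link between slow entropy growth and near-invariance under translation \cite{KV83}. The maximum-volume bases in Lemma \ref{lem:match} are barycentric spanners \cite{AK08}. We prove the versions we need below.

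\section{Missing Proofs}\label{app:proofs}

\subsection{Upper Bounds}\label{app:ub}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:ring}}]
Insert copy gates so that every wire joins consecutive layers. Identify the last layer, which holds the new state, with layer $0$, which holds the old one. Replace each non-output gate by an excitatory and an inhibitory neuron with the same incoming weights and bias. Positive wires leave the first and negative wires leave the second.

All potentials are now half-integers. Scale the weights and biases so that, with probability $1-1/(2t_s)$, no noise variable in the first $T+\Lambda$ rounds reaches half the scale factor in absolute value. On this event every neuron acts as a threshold gate, and the two copies of each gate agree from round $1$ on. Values then advance by one layer per round, as claimed.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:ident}}]
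Let $\gamma$ be the maximum in the statement. Put $\phi_\rho(t)=1-\rho+\rho e^t$ and
\[
g=\frac{d}{dt}\big(\ln\phi_\rho-\ln\phi_{\rho'}\big)=\frac{(\rho-\rho')e^t}{\phi_\rho\phi_{\rho'}}.
\]
Then $g^{(k-1)}(0)=\kappa_k(\rho)-\kappa_k(\rho')$. Let $p$ be the Taylor polynomial of $g$ of degree $d-2$, and let $F=(g-p)\phi_\rho\phi_{\rho'}$.

At $0$, the derivatives of $g-p$ of order below $3d$ are at most $\gamma$ in absolute value, and the $j$th derivative of $\phi_\rho\phi_{\rho'}$ lies in $[0,2^j]$. Leibniz's rule gives $|F^{(j)}(0)|\le27^d\gamma$ for $j<3d$. On the other hand,
\[
F=(\rho-\rho')e^t-p\,\phi_\rho\phi_{\rho'}=P_0+P_1e^t+P_2e^{2t},
\]
where the $P_i$ are polynomials of degree below $d$, and $P_0(0)=-(\rho-\rho')(1-\rho)(1-\rho')$.

Let $Q(u)=(1-u)^d(1-u/2)^dR(u)$, where $R$ is the Taylor polynomial of degree $d-1$ of $(1-u)^{-d}(1-u/2)^{-d}$. The operator $Q(d/dt)$ annihilates $P_1e^t$ and $P_2e^{2t}$. It fixes $P_0$, because $Q\equiv1\pmod{u^d}$.

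The coefficients of $R$ are nonnegative and at most those of $(1-u)^{-2d}$, so they sum to at most $\binom{3d-1}{d-1}\le8^d$. Thus $Q$ has degree below $3d$, and the absolute values of its coefficients sum to at most $24^d$. It follows that $\varepsilon^2|\rho-\rho'|\le|P_0(0)|\le24^d\cdot27^d\gamma$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:grid}}]
Split the inputs into $\lceil n/m\rceil$ blocks indexed by $[q]^d$, padding with inputs of rate $0$. A \emph{query} to a block consists of $a\in[q]^d$ and $\theta\in\{0,\dots,m\}^d$. Writing $L_\ell=L_{\ell,a_\ell}$, the answer is whether $L_\ell\ge\theta_\ell$ for all $\ell$, on a fresh sample. Let $F_a(\theta)$ be the probability of a positive answer.

\emph{From queries to cumulants.} For $d\le k\le3d$, let $V_1,\dots,V_k$ be $L_1,\dots,L_d$ followed by $k-d$ copies of $L_1$. Joint cumulants are multilinear and additive over independent summands, and only $x_a$ occurs in every $V_b$. So the moment--cumulant formula gives
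\begin{equation}\label{eq:cum}
\kappa_k(r_a)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\E\prod_{b\in B}V_b,
\end{equation}
where $\pi$ ranges over the at most $k^k$ partitions of $[k]$. Each moment has the form
\[
\E\prod_\ell L_\ell^{\beta_\ell}=\sum_\theta F_a(\theta)\prod_\ell c_{\beta_\ell}(\theta_\ell),
\]
where $c_\beta(j)=j^\beta-(j-1)^\beta$ for $j\ge1$, and $c_\beta(0)=0^\beta$, with $0^0=1$. For a part $B$, these coefficients are nonnegative and sum to $m^{|B|}$.

Suppose each occurrence of $F_a(\theta)$ is replaced by an estimate in $[0,1]$ with error at most $\gamma$. Each product in \eqref{eq:cum} then changes by at most $k\gamma m^k$. The resulting estimate $\hat\kappa_k$ has error at most $H\gamma$, where $H=(3d)^{6d+1}m^{3d}=m^{O(d)}$.

\emph{From cumulants to rates.} We have $\kappa_k(\rho)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\rho^{|\pi|}$, so $\kappa_k$ is $H$-Lipschitz on $[0,1]$. Let $\hat r_a$ minimize $\max_{d\le k\le 3d}|\kappa_k(\rho)-\hat\kappa_k|$ over the multiples $\rho$ of $\gamma$ in $[0,1-\varepsilon]$. The minimum is at most $2H\gamma$. By Lemma \ref{lem:ident},
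\[
|\hat r_a-r_a|\le3\cdot648^d\varepsilon^{-2}H\gamma<\varepsilon/2
\]
for a suitable power of two $\gamma=m^{-O(d)}$. The largest estimate then belongs to the winner.

\emph{The program.} For each block, a Turing machine loops over $a$ and evaluates the sums above term by term. It remembers the largest $\hat r_a$ so far and its index. Whenever it needs $F_a(\theta)$, it averages $R$ new queries, where $R=\Theta(\gamma^{-2}\log^3n\log t_s)$ is a power of two. We have $d=O(\log n)$ and $\log R=O(\log^2n)$, so exact arithmetic takes $\log^{O(1)}n$ space. The running time is $m^{O(d)}\log^{O(1)}n\cdot\log t_s$. Let $W$ be a power of two of this order that exceeds the running time.

\emph{The controller.} Its state consists of the machine configurations, a clock modulo $W$, and a display register. Output $y_j$ tests whether the display equals $j$. Each block has $dq$ first-layer gates, which test $L_{\ell,c}\ge\theta_\ell$ with $\theta_\ell$ read in binary from the state. Later layers select the gates with $c=a_\ell$, answer the query, and advance the machine by one step. When the clock wraps around, a tournament writes the best index over all blocks to the display, and the machines restart. At other times the display is unchanged. This circuit has size $\lceil n/m\rceil q\log^{O(1)}n$ and depth $\Lambda=\log^{O(1)}n$.

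Apply Lemma \ref{lem:ring} with $T=t_c+t_s$, where $t_c=3W\Lambda$. At most $nT\le2^{O(\log^2n)}t_s$ averages are computed in $T$ rounds. Each one begun after a restart has error above $\gamma$ with probability at most $2e^{-2R\gamma^2}$. So all of these are accurate with probability at least $1-1/(2t_s)$. In that case every thread displays the winner from its second wrap-around onward, and this occurs before round $t_c$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
Write the size bound in Theorem \ref{thm:grid} as $\lceil n/m\rceil q\log^cn$. Put $\alpha'=\alpha/\log^cn$, so that $\alpha'\ge\sqrt\alpha$ for $C\ge2c$.

If $\alpha\le n^{0.9}$, take $q=\lfloor\alpha'\rfloor$ and $d=\lceil\log n/\log q\rceil=O(\log n/\log\alpha)$. Then $n\le m\le n^2\le(n/\alpha)^{20}$. If $\alpha>n^{0.9}$, take $d=2$ and $q=\lceil2n/\alpha'\rceil$. Then $m\le n$ and $\lceil n/m\rceil q\le2n/q\le\alpha'$. Since $n/\alpha\ge\log n$, we also have $m=(n/\alpha)^{O(1)}$. Both cases give the second term of the minimum.

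The first term can be the smaller one only if $\log t_s=O(\log^2n)$. In that case the scanning network of Section \ref{sec:warm} achieves it with $\log^{O(1)}n\le\alpha$ auxiliary neurons.
\end{proof}

\subsection{A Converged Network Sees Only a Sketch}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:round}}]
For $S\subseteq[n]$, let $\sep(S)$ be the least distance between the $w$-sums of two different subsets of $S$, with $\sep(\emptyset)=\infty$. Define $\sigma=\max_{|S|=k}\sep(S)$.

For (b), condition on the coordinates outside a maximizing $S$. At most one pattern on $S$ puts $w\cdot x$ in $I$, and that pattern has probability at most $(7/8)^k$.

For (a), take an inclusion-maximal $S$ with $\sep(S)>\sigma$. Then $|S|<k$. For $j\notin S$ we have $\sep(S\cup\{j\})\le\sigma$, and exactly one of the two subsets witnessing this contains $j$. So for every $j\in[n]$,
\[
w_j=\sum_{l\in S}A_{lj}w_l+\delta_j,\qquad A_{lj}\in\{-1,0,1\},\quad|\delta_j|\le\sigma.
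\]
If $\sigma=0$ we are done. Otherwise, add one row whose $j$th entry is the integer nearest to $2nh\delta_j/\sigma$, and give it the coefficient $\sigma/(2nh)$ in $g$. The error is at most $\sigma/(4nh)$ per coordinate.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:reduce}}]
Let $k=6\big(\alpha(h-1)+\lceil\log(9\alpha t_s)\rceil\big)$, which is at most $s\le n$. For each auxiliary neuron $z$ and delay $\tau$, apply Lemma \ref{lem:round} to the vector $w_{z,\tau}=(w_\tau(x_j,z))_j$. Call the resulting scale $\sigma_{z,\tau}$. Stack all the matrices to form $A$. It has at most $\alpha hk$ rows, each taking $O(n^3)$ values, so it is an $s$-bit sketch.

Write $T=t_c$, and let $\Net$ converge to $i$ on $\mu$ and to $i'\ne i$ on $\mu'$. We may assume $T\le t_s/100$ and $\ln t_s\ge4h$, since otherwise $T\ge t^*$ holds trivially.

\paragraph{Step 1: a stable configuration.} Let $\beta$ be the minimum, over configurations with $Y^0=e_i$, of the probability under $\mu$ that the outputs leave $e_i$ within $T$ rounds. With probability at least $2/3$, an execution on $\mu$ has $Y^t=e_i$ throughout $[T,t_s]$. This interval contains at least $t_s/(2T)$ consecutive windows of $T$ rounds. The Markov property gives $2/3\le(1-\beta)^{t_s/(2T)}$, and so $\beta\le T/t_s$.

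From now on we start in a minimizing configuration and consider rounds $1,\dots,T$. Under $\mu'$, the outputs leave $e_i$ in these rounds with probability at least $2/3$.

\paragraph{Step 2: freezing and rounding.} We define two more executions, using the same inputs and noise. In the \emph{frozen} execution the outputs are forced to equal $e_i$. An \emph{alarm} occurs in round $t$ if their firing rule would have produced something else. The first alarm is exactly the round in which the true execution leaves $e_i$.

The \emph{rounded} execution is also frozen. In addition, each term $w_{z,\tau}\cdot X^{t-\tau}$ with $t-\tau\ge1$ in an auxiliary potential is replaced by its approximation from Lemma \ref{lem:round}. The auxiliary spikes are then functions of the noise and the sketches $AX^1,AX^2,\dots$. Alarms are computed from these spikes and the true inputs.

Suppose the two executions first differ at neuron $z$ in round $t$. Let $\tau$ maximize $\sigma_{z,\tau}$ among the replaced terms, and call the maximum $\sigma$. By Lemma \ref{lem:round}(a), $\sigma>0$ and the frozen potential is within $\sigma/4$ of $\zeta_{z,t}$.

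To bound the probability of this, condition on the noise and on all inputs except $X^{t-\tau}$. The frozen potential is $w_{z,\tau}\cdot X^{t-\tau}$ plus a quantity determined by the auxiliary spikes in rounds $t-\tau+1,\dots,t-1$. That quantity has at most $2^{\alpha(h-1)}$ possible values. Take a union bound over these values and over $(z,t)$, using Lemma \ref{lem:round}(b) and (A1). Under either $\mu$ or $\mu'$, the executions differ with probability at most
\[
\alpha T\cdot2^{\alpha(h-1)}\cdot9\,(7/8)^k\le T/t_s.
\]
Let $F_t$ be the event of an alarm in round $t$ of the rounded execution, and let $F=\bigcup_{t\le T}F_t$. We have shown that
\begin{equation}\label{eq:alarm}
\Pr\nolimits_\mu[F]\le2T/t_s,\qquad\Pr\nolimits_{\mu'}[F]\ge2/3-T/t_s.
\end{equation}

\paragraph{Step 3: rare alarms stay rare.} Let $\mathcal F_t$ be generated by $X^1,\dots,X^{t-1}$ and the noise up to round $t$, and let it be trivial for $t\le0$. Put
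\[
q_t=\Pr\nolimits_\mu[F_t\mid\mathcal F_{t-h}],\qquad q_t'=\Pr\nolimits_{\mu'}[F_t\mid\mathcal F_{t-h}].
\]
Inputs before round $t-h$ affect $F_t$ only through their sketches. So $q_t$ and $q_t'$ are fixed functions of the sketches and the noise. Each is an average over at most $h$ input vectors and some noise. By H\"older's inequality and (A2), for every $p\ge2$,
\begin{equation}\label{eq:holder}
q_t'\le e^{25ph}q_t^{1-1/p}.
\end{equation}

Let $G_t\in\mathcal F_{t-h}$ be the event that no alarm occurs up to round $t-h$. At most $h$ of the events $F_t\cap G_t$ can occur together, so
\[
\E_\mu\sum_{t\le T}q_t\mathbf 1_{G_t}=\sum_{t\le T}\Pr\nolimits_\mu[F_t\cap G_t]\le h\Pr\nolimits_\mu[F]\le2hT/t_s.
\]
Outside $F$, all the $G_t$ occur. With $y=40hT/t_s$, Markov's inequality therefore gives $\Pr_\mu[\sum_tq_t>y]\le1/20+2T/t_s$. This event depends only on the noise and on at most $T$ sketches. Since $T\cdot\tv(A\mu,A\mu')\le1/20$,
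\begin{equation}\label{eq:large}
\Pr\nolimits_{\mu'}\Big[\sum_{t\le T}q_t>y\Big]\le1/10+2T/t_s.
\end{equation}
The event $H_t=\{q_1+\dots+q_t\le y\}$ lies in $\mathcal F_{t-h}$, and $\sum_tq_t\mathbf 1_{H_t}\le y$ always holds. By \eqref{eq:holder} and concavity,
\begin{equation}\label{eq:small}
\Pr\nolimits_{\mu'}[F\cap H_T]\le\sum_{t\le T}\Pr\nolimits_{\mu'}[F_t\cap H_t]
=\E_{\mu'}\sum_{t\le T}q_t'\mathbf 1_{H_t}\le e^{25ph}\,T^{1/p}y^{1-1/p}.
\end{equation}
Combining \eqref{eq:alarm}, \eqref{eq:large} and \eqref{eq:small} with $T\le t_s/100$ gives
\[
1/2\le40h\,e^{25ph}\,t_s^{1/p}\cdot T/t_s.
\]
Take $p=\sqrt{\ln t_s/h}\ge2$. Since $80h\le e^{5h}\le e^{5\sqrt{h\ln t_s}}$, we obtain $T\ge t^*$.
\end{proof}

\subsection{Smoothing and Moment Matching}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:smooth}}]
Let $S$ have a finitely supported law $R$, and let $x$ be an independent bit of rate $1/4$. The law of $S+xa$ is $R'=R+\frac14\Delta_aR$. Measure entropy $H$ and divergence in bits. By Pinsker's inequality,
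\[
H(S+xa)-H(S)=\tfrac34\mathrm{KL}(R\|R')+\tfrac14\mathrm{KL}(T_aR\|R')
\ge\frac{3\|\Delta_aR\|_1^2}{32\ln2}\ge\frac{\|\Delta_aR\|_1^2}8.
\]
Build disjoint sets $G_1,\dots,G_d\subseteq[n]$ in turn, and let $P_\ell$ be the law of $\sum_{j\in G_\ell}x_ja_j$. Start with $G_\ell$ empty. While some unused $j$ has $\|\Delta_{a_j}P_\ell\|_1>\eta$, add it to $G_\ell$. Each addition raises the entropy of $P_\ell$ by more than $\eta^2/8$, and this entropy never exceeds $s$. So $|G_\ell|\le8s/\eta^2=n/(2d)$.

Let $J$ be the set of indices that are never used. Then $|J|\ge n/2$. Since $\Delta_{-a}=-T_{-a}\Delta_a$, we have $\|\Delta_{\pm a_j}P_\ell\|_1\le\eta$ for all $j\in J$ and all $\ell$. Finally,
\[
\Delta_{b_1}\cdots\Delta_{b_d}P=(\Delta_{b_1}P_1)*\cdots*(\Delta_{b_d}P_d),
\]
and $\|\cdot\|_1$ is submultiplicative under convolution.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:match}}]
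We spread the required correction over many disjoint bases, so that its nonlinear part is small. We will use $D\ge32$ and $D\ge16d^3$.

\paragraph{Step 1: many good bases.} The \emph{volume} of a set of vectors is the square root of its Gram determinant. For linearly independent vectors in $\{0,1\}^D$ it lies in $[1,D^{D/2}]$. Repeat the following $D^8$ times: among the remaining $M_j$, choose a basis of their span with maximum volume, and remove it. This is possible because $|J|\ge D^9$.

The pair $(|B|,\lfloor\log\vol(B)\rfloor)$ takes at most $D^3$ values over the removed bases $B$. So some $D^5$ of them share a value, and we call these \emph{good}. Let $J'$ be the set of indices that remained just before the first good basis was removed, and let $V$ be the span of $(M_j)_{j\in J'}$. Every good basis lies in $J'$, spans $V$, and has at least half the largest volume of a basis in $J'$. By Cramer's rule, each $M_j$ with $j\in J'$ has coordinates of absolute value at most $2$ in every good basis.

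Define a norm on $V$ by
\[
\|u\|=\min\Big\{\sum_{j\in J'}|\lambda_j|:u=\sum_{j\in J'}\lambda_jM_j\Big\}.
\]
Then $\|M_j\|\le1$ for $j\in J'$. The coordinates $c^B_j(u)$ of $u$ in a good basis $B$ satisfy $|c_j^B(u)|\le2\|u\|$.

\paragraph{Step 2: the rates.} Put $N=D^4$ and $\delta=4D/N\le1/32$. Form $d$ groups of $N$ good bases each, and let $K_0$ be the set of their indices. Choose $i$ and $i'$ from two further good bases, and set $K=K_0\cup\{i,i'\}$. Then $|K_0|\le dND$ and $|K|\le D^6$.

Let $\rho_\ell=5/32+\ell/(16d)$ for $\ell=1,\dots,d$. For a vector $v\in[-\delta,\delta]^{K_0}$ to be chosen, define
\[
r_i=r'_{i'}=\tfrac34,\qquad r_{i'}=r'_i=\tfrac14,\qquad
r_j=\rho_\ell,\quad r_j'=\rho_\ell+v_j\quad\text{for $j$ in group $\ell$}.
\]
Both vectors are easy. Moreover
\begin{equation}\label{eq:v}
d^2\|v\|_2^2\le d^3ND\delta^2=16d^3/D\le1,
\end{equation}
so $\|r-r'\|_2^2\le2$. The required identities can be written as
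\begin{equation}\label{eq:system}
\sum_{j\in K_0}kr_j^{k-1}v_jM_j=u_k(v)\qquad(k=1,\dots,d),
\end{equation}
where
\[
u_k(v)=\frac{3^k-1}{4^k}(M_i-M_{i'})-\sum_{j\in K_0}\Big((r_j+v_j)^k-r_j^k-kr_j^{k-1}v_j\Big)M_j.
\]
The first term has norm at most $1$. By Taylor's theorem, each coefficient in the sum is at most $d^2v_j^2$ in absolute value. So \eqref{eq:v} gives $\|u_k(v)\|\le2$.

\paragraph{Step 3: a fixed point.} Write the $\ell$th Lagrange basis polynomial for the nodes $\rho_1,\dots,\rho_d$ as $\sum_{k=1}^dk\lambda_{\ell,k}t^{k-1}$. Interpolating the monomial $t^{k-1}$ shows that
\begin{equation}\label{eq:lag}
\sum_{\ell=1}^dk\rho_\ell^{k-1}\lambda_{\ell,k'}=\mathbf 1[k=k'].
\end{equation}
The nodes lie in $[0,1]$ and are at least $1/(16d)$ apart. Hence $\sum_k|\lambda_{\ell,k}|\le(32d)^{d-1}\le D$.

For $j$ in a basis $B$ of group $\ell$, define
\[
\Phi(v)_j=\frac1N\,c_j^B\Big(\sum_{k'=1}^d\lambda_{\ell,k'}u_{k'}(v)\Big).
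\]
Then $|\Phi(v)_j|\le4D/N=\delta$. So $\Phi$ is a continuous map of the cube $[-\delta,\delta]^{K_0}$ to itself, and by Brouwer's theorem it has a fixed point $v$. At this point, the sum of $v_jM_j$ over the $N$ bases of group $\ell$ equals $\sum_{k'}\lambda_{\ell,k'}u_{k'}(v)$. Multiply by $k\rho_\ell^{k-1}$ and sum over $\ell$. By \eqref{eq:lag}, the result is \eqref{eq:system}.
\end{proof}

\end{document}
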